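# Graph-Structured Bandits at Polynomial Horizons: The Critical Stretch of the Weights Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits with many users, in which a known weight matrix $\omega$ bounds the differences between users' mean rewards. The optimal regret is asymptotically $C_1\log T$, where $C_\kappa$ is the value of a linear program built on the weights $\kappa\omega$. We ask for which stretch $\kappa$ the regret $C_\kappa\log T$ is attainable at a known horizon that is only polynomial in the number of arms, the number of users and the inverse of the smallest gap. The critical value is $3$. For $\kappa>3$ and round-robin users, a strategy that solves no linear program attains $(1+\epsilon)C_\kappa\log T$ for any fixed $\epsilon>0$. For $\kappa<3$, there are structures on which every strategy that serves the users equally often needs a horizon exponential in their number to come within any constant factor, even if it chooses their order. For arbitrary user sequences and $3<\kappa\le4$, we prove the bound $O(C_\kappa\log(nT)/(\kappa-3))$ at every horizon, where $n$ is the number of arm–user couples. The dependence on $\kappa-3$ is optimal. For Lipschitz bandits with one user and a unique best arm, the critical stretch for a polylogarithmic loss is $1+\sqrt2$. The upper bounds hold for sub-Gaussian rewards and the Gaussian form of the program. They transfer to the Bernoulli program, up to a constant factor, when the means stay away from $0$ and $1$.

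## 1 Introduction

In a structured bandit, pulling one arm gives information about others. We consider the graph structure of Saber, Ménard and Maillard (2020). At each round a learner serves a user $b$ with an arm $a$ and receives a reward with mean $\mu_{a,b}$. It knows weights such that $|\mu_{a,b}-\mu_{a,b'}|\le\omega_{b,b'}$. The purpose of this knowledge is to avoid exploring every arm for every user.

**Asymptotic optimality.** Lai and Robbins (1985) found the optimal logarithmic regret without structure, and Graves and Lai (1997) extended their bound to general structures. For Lipschitz bandits (Magureanu et al., 2014) and for the graph structure, the optimal constant is the value of a covering linear program. Saber et al. attain it with IMED-GS$^\star$, which tracks a solution of this program. They also study IMED-GS, a greedy rule derived from IMED (Honda and Takemura, 2015). Its guarantee is weaker, yet it performs about as well in their experiments.

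**Finite horizons.** The finite-time bound for IMED-GS$^\star$ contains a term exponential in the number of users. The bounds of Combes et al. (2017) and Degenne et al. (2020) contain terms at least linear in the number $n$ of arm–user couples. Even a linear term hides a bounded leading constant until $\log T$ is of order $n$. Better dependence is known for linear models (Tirinzoni et al., 2020) and some finite classes (Jun and Zhang, 2020). Wagenmaker and Foster (2023) showed that the optimal allocation can be inherently expensive to learn, and introduced a complexity measure for this cost.

A separate line of work bounds the regret by packing or covering numbers (Kleinberg et al., 2008; Slivkins, 2014), or by counting the arms whose gap exceeds a multiple of a common weight (Wang et al., 2021). These bounds hold at every horizon, but they lose constant factors in the distances. In a general metric space, such a factor can change the regret by a factor of order $n$.

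**Stretched weights.** We therefore measure the loss in the distances exactly. A learner who knows $\omega$ is compared with the asymptotic optimum of a learner who knows only $\kappa\omega$. This is resource augmentation, as in Sleator and Tarjan (1985) and Roughgarden and Tardos (2002).

**Goal.** We seek the critical stretch above which the asymptotic optimum is attainable at polynomial horizons.

**Outline and contributions.** Section 2 shows that every stretch below $3$ can require an exponential horizon. Section 3 gives three strategies for a known horizon and sub-Gaussian rewards, measured against the Gaussian program.

- UCB-GS has regret $O(C_\kappa\log(nT))$ for every fixed $\kappa>3$, at all horizons and on all user sequences (Theorem 3).
- PLAN-GS needs users to return regularly. At polynomial horizons, for every $\kappa>3$, it comes within a factor arbitrarily close to one of $C_\kappa\log T$. This is our main result (Theorem 4 and Corollary 5).
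- COVER treats one user with a unique best arm. It loses a factor $O(\log n)$ for every fixed $\kappa>1+\sqrt2$ (Theorem 7). This threshold is also sharp.

All proofs are in the appendices.

### 1.1 Setting

Let $\mathcal A$ be a finite set of at least two arms and $\mathcal B$ a finite set of users. The letters $i,j,c$ denote couples in $\mathcal A\times\mathcal B$, and $n=|\mathcal A||\mathcal B|$. A configuration $\nu$ gives each couple a reward distribution with mean $\mu_i\in[0,1]$ such that
$$\mathbb E\,e^{z(X-\mu_i)}\le e^{z^2/8}\qquad\text{for all }z\in\mathbb R.$$
This covers Bernoulli rewards and Gaussian rewards. Throughout, Gaussian rewards have variance $1/4$.

At round $t$ the learner serves a user $b_t$, pulls a couple $i_t=(a_t,b_t)$ and observes a fresh reward $X_t$. For $i=(a,b)$, put $\mu_i^\star=\max_{a'}\mu_{a',b}$ and $\Delta_i=\mu_i^\star-\mu_i$. The regret is
$$R(\nu,T)=\mathbb E_\nu\sum_{t=1}^T\Delta_{i_t}.$$

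**Uncontrolled scenario.** The environment chooses $b_t$, possibly as a function of the past.

**Controlled scenario.** The learner chooses $b_t$, subject to serving every user sufficiently often.

Our upper bounds are proved in the uncontrolled scenario, and Theorem 1 holds in both.

**Definition (Regular arrivals).** A sequence of users is *$M$-regular* if every user appears in any $M$ consecutive rounds. Round-robin order is $|\mathcal B|$-regular.

### 1.2 Graph structure

We allow weights between any two couples, and set
$$\mathcal D_\omega=\{\nu:\ |\mu_i-\mu_j|\le\omega_{ij}\text{ for all }i,j\}.$$

**Assumption (Metric weights).** The matrix $\omega$ is a metric on couples, and $\omega_{(a'',b),(a'',b')}\le\omega_{(a,b),(a',b')}$ for all $a,a',a'',b,b'$.

This assumption is in force throughout. It implies
$$|\mu_i^\star-\mu_j^\star|\le\omega_{ij}.\tag{1}$$

The *graph structure* of Saber et al. has weight $\omega_{b,b'}\le1$ between $(a,b)$ and $(a,b')$, and weight $1$ between different arms. The assumption also holds for the sum of a metric on arms and a metric on users. With one user it holds for any metric on arms, which is the Lipschitz bandit.

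### 1.3 Notations

We assume that some couple is sub-optimal, and write $\Delta_{\min}$ for the smallest positive gap. The letter $K$ denotes a universal constant that may change between occurrences. For $\kappa\ge1$, define
$$k_\kappa(c,i)=2\,(\mu_i^\star-\kappa\omega_{ci}-\mu_c)_+^2.$$
We call the quantity in parentheses the *margin* of $c$ on $i$. Our benchmark is
$$C_\kappa(\nu)=\min\Big\{\sum_c x_c\Delta_c:\ x\ge0,\ \ \sum_c x_c\,k_\kappa(c,i)\ge1\text{ whenever }\Delta_i>0\Big\}.\tag{2}$$
This is the Gaussian form of the asymptotic lower bound for the weights $\kappa\omega$, when all users have comparable frequencies.

**Remark (Bernoulli rewards).** Let $C_\kappa^{\rm kl}$ be the same program with the Bernoulli divergence in place of $2(\cdot)^2$. For a graph structure, it is the constant $C^\star_{\kappa\omega}(1_{\mathcal B},\nu)$ of Saber et al. On $[\tau,1-\tau]$ we have $2(x-y)^2\le\mathrm{kl}(x|y)\le(x-y)^2/(2\tau(1-\tau))$. For means in this interval,
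$$C_\kappa^{\rm kl}\le C_\kappa\le\frac{C_\kappa^{\rm kl}}{4\tau(1-\tau)}.$$
Theorem 1 thus transfers unchanged, and the upper bounds transfer with this factor.

## 2 Regret lower bounds

We first explain the number $3$. Suppose that a solution of (2) explores a couple $c$ in order to rule out couples at distance $r$ from it. The learner may be unable to find $c$. However, any such couple $j$ has $\mu_j\le\mu_c+r$, and any other one $i$ has $\mu_i\le\mu_j+2r$. Samples of $j$ alone therefore show that $\mu_i\le\mu_c+3r$, up to sampling error. The next theorem shows that this loss cannot be avoided.

**Theorem 1 (Exponential burn-in).** *Let $m\ge10$, and let the rewards be Gaussian or Bernoulli.*

*(i) There is a graph structure with two arms and $2m$ users with the following property. For every $\kappa\in[1,3)$ and every strategy, controlled or not, under which each user is served at least $m^2$ times by round $T$, some $\nu\in\mathcal D_\omega$ satisfies*
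$$R(\nu,T)\ge K^{-1}(3-\kappa)^2\,m\,C_\kappa(\nu).$$
*This configuration has means in $[1/4,3/4]$ and $\Delta_{\min}\ge(3-\kappa)/20$.*

*(ii) There is a Lipschitz bandit with $2m+2$ arms with the following property. For every $\kappa\in[1,1+\sqrt2)$, every $T\ge m^2$ and every strategy, some $\nu\in\mathcal D_\omega$ satisfies*
$$R(\nu,T)\ge K^{-1}(1+\sqrt2-\kappa)^2\,m\,C_\kappa(\nu).$$
*This configuration has means in $[1/4,3/4]$ and a unique best arm.*

In case (i), a guarantee $R\le\rho\,C_\kappa\log T$ forces $T\ge\exp\big((3-\kappa)^2m/(K\rho)\big)$. The choice $\kappa=1$ applies to the asymptotically optimal constant itself.

The proof hides an informative couple among identical-looking ones, an idea used by Wagenmaker and Foster (2023). The task here is to hide it in a metric up to the exact threshold.

Above $3$, the order in which users arrive still matters.

**Proposition 2 (Arbitrary order).** *Let the rewards be Gaussian, and let $\kappa=3+1/(20J)$ for an integer $J\ge1$. There is a two-armed graph structure such that, for all large $N$, on some deterministic sequence serving each user $N$ times, every strategy satisfies*
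$$R(\nu,T)\ge\frac{C_\kappa(\nu)\log T}{1200\,(\kappa-3)}\qquad\text{for some }\nu\in\mathcal D_\omega.$$

## 3 Finite-horizon strategies for graph-structured bandits

### 3.1 The UCB-GS strategy

The strategy takes a horizon $H$ and sets $\ell=\log(2nH^2)$. For a couple $c$ and a height $\theta\in\{1/H,2/H,\dots,1\}$, define weights $w_j=(\theta-2\omega_{cj})_+$. The index of a couple $i$ is
$$U_i(t)=\min_{c,\theta}\ \frac{\sum_{s<t}\big[w_{i_s}(X_s+\omega_{i_si})+w_{i_s}^2/4\big]+\ell/2}{\sum_{s<t}w_{i_s}},\tag{3}$$
where a fraction with zero denominator is $+\infty$.

> **Algorithm 1: UCB-GS$(H)$.** At round $t$, pull a couple of user $b_t$ with the largest $U_i(t)$.

The centre $c$ need never have been pulled. It only specifies which samples are pooled.

### 3.2 The PLAN-GS strategy

The strategy takes $T$, an accuracy $\varepsilon\in(0,1/15]$ and an integer $M$. It builds an allocation at low confidence and then collects the corresponding samples at high confidence. Put
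$$\lambda=21\log M,\qquad \zeta_m=\sqrt{\lambda/(2m)},\qquad \Lambda=\big(\sqrt{\log(nT)}+\sqrt\lambda\big)^2.$$

After Phase 1, each user has a *default arm*. To *sample* a couple means to wait for its user and pull it, giving the other users their default arms in the meantime.

To *probe* a couple $j$, take fresh samples one at a time. After $m$ samples, let $\hat\mu_j$ be their mean plus $\zeta_m$, and let $\hat\Delta_j=\hat\mu_j^\star-\hat\mu_j$, with $\hat\mu_j^\star$ defined below. As soon as $2\zeta_m\le\varepsilon\hat\Delta_j$, stop and *retain* $j$. If this has not happened after $M^7$ samples, *discard* $j$.

For a retained $j$, any $i$, and an allocation $y$ on the retained couples, put
$$v_{ij}=(\hat\mu_i^\star-\omega_{ij}-\hat\mu_j)_+,\qquad I_i=\sum_j2y_jv_{ij}^2.$$

> **Algorithm 2: PLAN-GS$(T,\varepsilon,M)$.**
>
> **Phase 1.** Run UCB-GS$(M^{12})$ for $M^{12}$ rounds. The default arm of each user is its most played arm.
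>
> **Phase 2.** Sample each default couple $M^7$ times. The sample mean minus $\zeta_{M^7}$ defines $\hat\mu_i^\star$ for all couples $i$ of that user. Set $y=0$. While some non-discarded couple has $I_i<1$:
> - select a non-discarded couple $j$ with the smallest $I_j$;
> - probe $j$ if it has not been probed;
> - if $j$ is retained, increase $y_j$ by $\varepsilon^2/(2\hat\Delta_j^2)$.
>
> **Phase 3.** Take $N_j=\lceil\Lambda y_j\rceil$ fresh samples of each retained $j$, with mean $\bar X_j$. Set $V_i=+\infty$ for discarded couples. For the others, set $Q_i=\sum_jN_jv_{ij}^2$ and
> $$V_i=\frac{\sum_jN_jv_{ij}(\bar X_j+\omega_{ij})+\sqrt{Q_i\log(nT)/2}}{\sum_jN_jv_{ij}}.$$
>
> **Phase 4.** Until round $T$, run a fresh copy of UCB-GS$(T)$ with the indexes $\min\{U_i(t),V_i\}$.

### 3.3 The COVER strategy

Here there is one user. Write $B(c,r)$ for a closed ball. The strategy takes $T$ and $\varepsilon$, and maintains a set $A$ of arms, a scale $D$ and a level $v$. Put $\delta=\varepsilon^2D/14$, and let $A^+$ be the set of arms within distance $D$ of $A$.

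To *measure* an arm $c$, pull it $\lceil2\log(2T^2)/(\varepsilon\delta)^2\rceil$ times and return $\hat d_c=v-\bar X-\varepsilon\delta/2$, where $\bar X$ is the mean of these rewards.

> **Algorithm 3: COVER$(T,\varepsilon)$.** Start with $A=\mathcal A$, $D=1$ and $v=2$. While $|A|>1$, perform the following *pass*.
>
> 1. Set $W=A$. While $W\ne\emptyset$:
>    - for $c\in A^+$, let $\bar d_c$ be the minimum of $\hat d_j/(1-\varepsilon)+\omega_{jc}$ over the earlier measurements of this pass, with $\min\emptyset=+\infty$;
>    - measure an arm $c\in A^+$ that maximizes $|W\cap B(c,\bar d_c/\kappa)|$, where $\kappa=1+\sqrt2+10\varepsilon$;
>    - remove $B(c,(1-\varepsilon)\hat d_c)$ from $W$.
> 2. If every measurement of the pass returned at least $2\delta/\varepsilon$, decrease $v$ by $\delta$. Otherwise, keep in $A$ only the arms removed from $W$ by a measurement that returned at most $3\delta/\varepsilon^2$, and halve $D$.
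>
> Once $|A|=1$, pull the remaining arm.

**Comparison with other strategies.** Phase 2 of PLAN-GS applies the minimum-index rule of IMED-GS to a virtual allocation. Planning at low confidence and then verifying follows Karnin (2016), Lattimore and Szepesvári (2017) and Dong and Ma (2023). The difference is that our planning cost is itself charged to $C_\kappa$. Three-edge paths and dual fitting are familiar from $k$-supplier and facility location problems (Hochbaum and Shmoys, 1986; Jain and Vazirani, 2001). COVER runs greedy set cover (Lovász, 1975) on balls whose radii are unknown.

### 3.4 Finite-horizon optimality

**Theorem 3 (Every horizon and every sequence).** *For every $\nu\in\mathcal D_\omega$, every $T\ge1$ and every sequence of users, UCB-GS$(T)$ satisfies, simultaneously for all $\kappa\in(3,4]$,*
$$R(\nu,T)\le\frac{600}{\kappa-3}\,C_\kappa(\nu)\log(nT).$$

By Proposition 2, the order $1/(\kappa-3)$ is optimal. Regular arrivals remove it from the leading term.

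**Theorem 4 (Main result).** *Let $\kappa\in(3,4]$, $\varepsilon=(\kappa-3)/15$ and $\nu\in\mathcal D_\omega$. Suppose that the users are $M$-regular and that*
$$M\ge\max\{n,\ 1/\Delta_{\min},\ 1/\varepsilon,\ \log T\}.\tag{4}$$
*Then PLAN-GS$(T,\varepsilon,M)$ satisfies*
$$R(\nu,T)\le C_\kappa(\nu)\Big[(\kappa-2)\log T+\frac{K\log M}{(\kappa-3)^4}\Big].$$

Neither theorem needs unique optimal arms or a unique solution of (2). Taking $M$ to be a small power of $T$ removes the need to know $\Delta_{\min}$.

**Corollary 5 (The critical stretch).** *Let the users arrive in round-robin order.*

*(i) For every $\kappa>3$ and $\rho>1$, there are an exponent $p=p(\kappa,\rho)$ and a strategy, depending only on $\omega,T,\kappa,\rho$, such that on every structure*
$$R(\nu,T)\le\rho\,C_\kappa(\nu)\log T\qquad\text{whenever }\nu\in\mathcal D_\omega\text{ and }T\ge(n/\Delta_{\min})^p.$$

*(ii) For $1\le\kappa<3$, this fails for every $\rho$ and $p$, already on two-armed graph structures.*

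The next result shows that, for $1<\kappa<3$, the order of $\log T$ forced by Theorem 1(i) is correct up to a logarithmic factor.

**Proposition 6 (Small stretch).** *Let $\kappa\in(1,2]$, $\varepsilon=(\kappa-1)/15$ and $\nu\in\mathcal D_\omega$, and assume $M$-regular users and (4). Modify the loop of Phase 2 as follows: probe all couples, and choose $y\ge0$ to minimize $\sum_jy_j\hat\Delta_j$ subject to $I_i\ge1$ for all retained $i$. Then*
$$R(\nu,T)\le C_\kappa(\nu)\Big[\kappa\log T+\frac{Kn\log M}{(\kappa-1)^2}\Big].$$

**Theorem 7 (Lipschitz bandits).** *Suppose that there is one user and that $\nu\in\mathcal D_\omega$ has a unique best arm. Let $\kappa\in(1+\sqrt2,3]$ and $\varepsilon=(\kappa-1-\sqrt2)/10$. For every $T\ge1$, COVER$(T,\varepsilon)$ satisfies*
$$R(\nu,T)\le K\varepsilon^{-9}\,C_\kappa(\nu)\log(n)\log(2T).$$

**Discussion.** For a fixed structure and $T\to\infty$, greedy exploration can be much worse than solving the Graves–Lai program (Lattimore and Szepesvári, 2017). For graph structures at polynomial horizons, the greedy rule attains the optimal threshold, with a leading factor arbitrarily close to one. Neither solving the program nor choosing the users lowers that threshold. This is consistent with the experiments of Saber et al., although our theorems concern PLAN-GS and not IMED-GS itself.

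Several points remain open: the endpoints $\kappa=3$ with regular arrivals and $\kappa=1+\sqrt2$ with one user, the factor $\log n$ in Theorem 7, and Bernoulli means near $0$ or $1$. The constants and the exponent $p$ are not optimized, and we make no claim about practical performance.

## Appendix A. Notations and reminders

We write $C_\kappa=C_\kappa(\nu)$. The *cost* of a set of rounds is the sum of their gaps. If $Z$ is a weighted sum of independent centred rewards whose squared weights sum to $Q>0$, then
$$\mathbb P\big(\pm Z\ge\sqrt{Qz/2}\big)\le e^{-z}\qquad(z>0).\tag{5}$$

**Lemma 8 (The program).** *For $\kappa\ge1$, $C_\kappa$ is nondecreasing in $\kappa$, and*
$$\frac12\le\frac1{2\Delta_{\min}}\le C_\kappa\le\sum_{i:\Delta_i>0}\frac1{2\Delta_i}.$$
*Moreover, if $y\ge0$ satisfies*
$$\sum_jy_j\Delta_j\,k_\kappa(c,j)\le\rho\,\Delta_c\qquad\text{for every }c,\tag{6}$$
*then $\sum_jy_j\Delta_j\le\rho\,C_\kappa$.*

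*Proof.* The coefficients $k_\kappa$ are nonincreasing in $\kappa$. By (1) and the definition of $\mathcal D_\omega$, the margin of $c$ on $i$ is at most $\min\{\Delta_c,\Delta_i\}$. Hence $k_\kappa(c,i)\le2\Delta_c\Delta_i$, which gives the lower bound. For the upper bound, take $x_i=1/(2\Delta_i^2)$ on the sub-optimal couples. Finally, if $x$ solves (2), then
$$\sum_jy_j\Delta_j\le\sum_jy_j\Delta_j\sum_cx_ck_\kappa(c,j)\le\rho\sum_cx_c\Delta_c.\qquad\blacksquare$$

Now let $\kappa\in(3,4]$ and $\varepsilon=(\kappa-3)/15$. Fix a couple $c$ and put
$$r_j=\omega_{cj},\qquad u_j=\mu_j^\star-\mu_c-r_j,\qquad\eta_j=\mu_j^\star-\mu_c-\kappa r_j,\qquad\sigma_j=\mu_c+r_j-\mu_j.$$
Then $0\le\sigma_j\le2r_j$ and $\Delta_j=u_j+\sigma_j$. The *cell* of $c$ is $\mathcal S_c=\{j:\eta_j>0\}$. The coefficient $k_\kappa(c,j)$ equals $2\eta_j^2$ on the cell and vanishes elsewhere.

**Lemma 9 (Three edges).** *For all couples $i,j$,*
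$$\mu_i^\star-\omega_{ij}-\mu_j\ge u_i-2r_j+\sigma_j.\tag{7}$$
*For $j\in\mathcal S_c$, we have $0<\eta_j\le u_j\le\Delta_c$, $\ \Delta_j\le\Delta_c+\sigma_j\le2\Delta_c$, and*
$$u_j-2r_j-3\varepsilon\Delta_c\ge(1-3\varepsilon)\eta_j.\tag{8}$$

*Proof.* Inequality (7) is the triangle inequality $\omega_{ij}\le r_i+r_j$. By (1),
$$u_j\le\Delta_c\le\eta_j+(\kappa+1)r_j\le\eta_j+5r_j.$$
On the cell, $\sigma_j\le2r_j\le u_j-\eta_j\le\Delta_c$. Finally, $u_j-2r_j=\eta_j+15\varepsilon r_j$, and subtracting $3\varepsilon\Delta_c\le3\varepsilon\eta_j+15\varepsilon r_j$ gives (8). $\blacksquare$

The *rank* of $j\in\mathcal S_c$ is $\lceil u_j/(\varepsilon\Delta_c)\rceil$. There are at most $\lceil1/\varepsilon\rceil$ ranks, and
$$\operatorname{rank}(j)\le\operatorname{rank}(i)\quad\Longrightarrow\quad u_i\ge u_j-\varepsilon\Delta_c.\tag{9}$$

## Appendix B. Proofs of the regret lower bounds

We put $r=1/10$ and use shortest-path metrics. For these, it suffices to check the Lipschitz condition along edges.

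### B.1 Proof of Theorem 1

**Construction for (i).** The users form two sets $P,Q$ of size $m$. Each user of $P$ is joined to each user of $Q$ by an edge of length $r$. Put $\alpha=(3-\kappa)/2\in(0,1]$. In the base configuration $\nu^0$, the means are $3/10+rz$, with $z$ as follows.

| | user in $P$ | user in $Q$ |
|---|---|---|
| arm 1 | $3-\alpha$ | $4-\alpha$ |
| arm 2 | $1$ | $2$ |

Call the pulls of arm 2 *exploratory*, and identify each user with its arm-2 couple. For $i\in P$, obtain $\nu^{+i}$ by setting $z_i=3$. For $j\in Q$, obtain $\nu^{-j}$ by setting $z_j=0$. All these configurations are in $\mathcal D_\omega$, and all their positive gaps are at least $\alpha r$.

Under $\nu^{-j}$, the couple $j$ has margin $(3-\alpha-\kappa)r=\alpha r$ on every couple of $P$. Any fixed couple of $P$ has margin $\alpha r$ on every couple of $Q$. Using these two couples in (2) gives $C_\kappa(\nu^{-j})\le K/\alpha^2$.

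**Construction for (ii).** The arms are two sets $P,Q$ of size $m$, a hub $h$, and an arm $o$ at distance $1$ from all others. Each arm of $Q$ is joined to each arm of $P$ by an edge of length $r$, and to $h$ by an edge of length $r/\sqrt2$. Put $\alpha=(1+\sqrt2-\kappa)/2\in(0,1/\sqrt2\,]$.

In $\nu^0$, arm $o$ has mean $1/2$. The other arms have means $1/2+r(\alpha-z)$, where
$$z=2\text{ on }P,\qquad z=1\text{ on }Q,\qquad z_h=1+1/\sqrt2.$$
Call the pulls of arms other than $o$ *exploratory*. For $i\in P$, obtain $\nu^{+i}$ by setting $z_i=0$. For $j\in Q$, obtain $\nu^{-j}$ by setting $z_j=1+\sqrt2$. All these configurations are in $\mathcal D_\omega$ and have a unique best arm.

Under $\nu^{-j}$, arm $j$ has margin at least $\alpha r$ on $P\cup\{h\}$. The margin of $h$ on $Q$ is
$$\big(1+1/\sqrt2-\alpha-\kappa/\sqrt2\big)r=(\sqrt2-1)\alpha r.$$
Hence $C_\kappa(\nu^{-j})\le K/\alpha^2$ again.

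**Common argument.** In both constructions, every exploratory pull costs at least $r/4$ under $\nu^{-j}$. Under $\nu^{+i}$, a run that never pulls $i$ costs at least $\alpha rm^2$. All positive gaps of $\nu^{+i}$ are at least $\alpha r$, so Lemma 8 gives $C_\kappa(\nu^{+i})\le Km/\alpha$.

Run the strategy under $\nu^0$, and put $m_0=\lfloor m/10\rfloor$. Let $E$ be the event that it makes at least $m_0$ exploratory pulls. Let $S$ be the set of couples receiving one of the first $m_0$ exploratory pulls. Since $|S|\le m/10$, there are $i\in P$ and $j\in Q$ that each belong to $S$ with probability at most $1/10$.

Couple the runs under $\nu^0$, $\nu^{+i}$ and $\nu^{-j}$ by using the same randomization and the same reward sequences for unmodified couples. A modified run then agrees with the base run until its modified couple is pulled.

- If $\mathbb P(E)\ge1/2$, then $E\cap\{j\notin S\}$ has probability at least $2/5$. Therefore $R(\nu^{-j},T)\ge rm_0/10$.
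- Otherwise, $E^c\cap\{i\notin S\}$ has probability at least $2/5$. On this event $i$ is never pulled, so $R(\nu^{+i},T)\ge2\alpha rm^2/5$.

In either case, $R\ge K^{-1}\alpha^2m\,C_\kappa$ for the corresponding configuration. $\blacksquare$

### B.2 Proof of Proposition 2

Put $h=r/(10J)$ and $r_g=r-gh\ge0.9r$ for $1\le g\le J$. The users are a centre $o$ and groups $G_1,\dots,G_J$, each of size $(r/h)^2$. Each user of $G_g$ is joined to $o$ by an edge of length $r_g$. Define $\nu$ by the following means.

| | $o$ | user in $G_g$ |
|---|---|---|
| arm 1 | $1/4+3r$ | $1/4+3r_g+h$ |
| arm 2 | $1/4$ | $1/4+r_g$ |

Then $\nu\in\mathcal D_\omega$, and all gaps of arm 2 are at least $1.8r$. The couple $(2,o)$ has margin at least $h-(\kappa-3)r=h/2$ on every sub-optimal couple. Thus $C_\kappa(\nu)\le6r/h^2$.

Serve $G_1,\dots,G_J,o$ in this order, each user $N$ times. Let $Y_g$ be the expected number of pulls of arm 2 in $G_g$ under $\nu$. Choose $b\in G_g$ accounting for at most $(h/r)^2Y_g$ of them. Define $\nu'\in\mathcal D_\omega$ by changing arm 2 to
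$$\mu'_{2,b'}=\max\{\mu_{2,b'},\ \mu_{1,b}+h-\omega_{b,b'}\}.$$
This leaves the earlier groups unchanged. It raises the mean by $2h$ on $G_g\setminus\{b\}$, and by at most $2r$ at $b$. The divergence $\mathrm{KL}$ between the two laws of the history, up to the end of group $g$, is therefore at most $8h^2Y_g+8r^2(h/r)^2Y_g=16h^2Y_g$.

Let $F$ be the event that $(2,b)$ is pulled at least $N/2$ times. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $\mathbb P_\nu(F)+\mathbb P_{\nu'}(F^c)\ge e^{-\mathrm{KL}}/2$. Hence
$$R(\nu,T)+R(\nu',T)\ge\frac{hN}4\,e^{-16h^2Y_g}.$$

There are finitely many such configurations. If one of them has $R>JC_\kappa\log T$, we are done. Otherwise $16h^2Y_g\ge(1-o(1))\log T$ as $N\to\infty$, uniformly over strategies. Summing over $g$ gives, for large $N$,
$$R(\nu,T)\ge(1-o(1))\frac{1.8\,rJ}{16h^2}\log T\ge\frac J{60}\,C_\kappa(\nu)\log T.\qquad\blacksquare$$

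## Appendix C. UCB-GS: finite-time analysis

Let $\xi_s=X_s-\mu_{i_s}$. Let $\mathcal G$ be the event that, for all $(c,\theta)$ and all $t$,
$$\Big|\sum_{s<t}w_{i_s}\xi_s\Big|\le\frac14\sum_{s<t}w_{i_s}^2+\frac\ell2.$$
The processes $\exp\big(\pm2\sum w_{i_s}\xi_s-\frac12\sum w_{i_s}^2\big)$ are nonnegative supermartingales. Ville's inequality gives $\mathbb P(\mathcal G^c)\le2nHe^{-\ell}=1/H$. On $\mathcal G$, we have $U_i(t)\ge\mu_i$ for all $i$ and $t$, because $\mu_{i_s}+\omega_{i_si}\ge\mu_i$.

**Lemma 10 (Cost of optimism).** *Let $\kappa\in(3,4]$. On $\mathcal G$, any run of at most $H$ rounds that always satisfies $U_{i_t}(t)\ge\mu_{i_t}^\star$ costs at most $550\,C_\kappa\log(nH)/(\kappa-3)$.*

*Proof.* If $1/H>2\varepsilon\Delta_{\min}$, then Lemma 8 gives $H<C_\kappa/\varepsilon$, and the claim follows. Assume the opposite inequality.

Fix $c$ and a rank in $\mathcal S_c$. Let $t$ be the last round at which a couple of that rank is pulled, and put $i=i_t$ and $\theta=\lfloor Hu_i\rfloor/H$. For every $j$ of this rank, (9) and (8) give
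$$\theta-2r_j\ge u_j-2r_j-3\varepsilon\Delta_c\ge\tfrac45\eta_j.$$
In particular $\theta>0$, so $(c,\theta)$ appears in (3), and its weights satisfy $w_j\ge\frac45\eta_j$ on this rank.

For any couple $j$ with $w_j>0$, (7) gives $\mu_i^\star-\omega_{ij}-\mu_j\ge w_j$. Using $U_i(t)\ge\mu_i^\star$ and $\mathcal G$, we obtain
$$\sum_{s<t}w_{i_s}^2\le\sum_{s<t}w_{i_s}(\mu_i^\star-\omega_{i_si}-\mu_{i_s})\le\frac12\sum_{s<t}w_{i_s}^2+\ell.$$
Hence $\sum_{s\le t}w_{i_s}^2\le2\ell+1$. The sum of $k_\kappa(c,i_s)$ over the pulls of this rank is thus at most $\frac{25}8(2\ell+1)$.

There are at most $16/(\kappa-3)$ ranks, and $\Delta_j\le2\Delta_c$ on the cell. The pull counts therefore satisfy (6) with $\rho=100(2\ell+1)/(\kappa-3)$. Finally, $2\ell+1\le5.5\log(nH)$ because $n\ge2$. $\blacksquare$

**Proof of Theorem 3.** On $\mathcal G$, the pulled couple has an index at least that of an optimal couple of the same user. Lemma 10 therefore applies. The event $\mathcal G^c$ contributes at most $1\le2C_\kappa$ to the regret. $\blacksquare$

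## Appendix D. PLAN-GS: proof of the main result

Note that $M\ge15$. If the horizon ends before Phase 4, we let Phases 1–3 run to completion, which can only increase their cost.

### D.1 Reliable default arms and estimates

Define three events.

- $\mathcal E_1$ is the event $\mathcal G$ for Phase 1.
- $\mathcal E_2$ is the event that every mean of $m$ samples computed in Phase 2 is within $\zeta_m$ of its expectation.
- $\mathcal E_3$ is the event that $Z_i:=\sum_jN_jv_{ij}(\bar X_j-\mu_j)<\sqrt{Q_i\lambda/2}$ for all non-discarded $i$.

Phase 2 uses at most $2n$ sequences of at most $M^7$ samples. By (5), applied conditionally on the plan in the case of $\mathcal E_3$, the three failure probabilities are at most $M^{-12}$, $4M^8e^{-\lambda}$ and $ne^{-\lambda}$. The intersection $\mathcal E$ thus satisfies
$$\mathbb P(\mathcal E^c)\le3M^{-12}.\tag{10}$$

**Lemma 11 (Reliable probes).** *On $\mathcal E_1\cap\mathcal E_2$, all default arms are optimal, and a probed couple is retained if and only if it is sub-optimal. For every $i$ and every retained $j$,*
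$$0\le\mu_i^\star-\hat\mu_i^\star\le\varepsilon\Delta_{\min},\qquad0\le\hat\mu_j-\mu_j\le\varepsilon\Delta_j.\tag{11}$$
*The probe of a retained couple $j$ costs at most $9\lambda/(\varepsilon^2\Delta_j)$.*

*Proof.* Apply Lemma 10 with stretch $4$, and note that $C_4\le M^2/2$. Phase 1 then has at most $3575M^3\log M<M^{10}$ sub-optimal pulls. Each user is served at least $M^{11}$ times, so its most played arm is pulled at least $M^{10}$ times and is optimal. The first part of (11) follows from $2\zeta_{M^7}\le M^{-2}\le\varepsilon\Delta_{\min}$.

During a probe, $0\le\hat\mu_j-\mu_j\le2\zeta_m$, and so
$$\Delta_j-\varepsilon\Delta_{\min}-2\zeta_m\le\hat\Delta_j\le\Delta_j.$$
An optimal couple is therefore never retained, and a retained couple satisfies the second part of (11). If $\Delta_j>0$, the stopping condition holds once $2\zeta_m\le\varepsilon\Delta_j/2$. This takes at most $9\lambda/(\varepsilon\Delta_j)^2\le M^7$ samples. $\blacksquare$

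On this event, waiting for users, sampling default couples and probing optimal couples all cost nothing.

### D.2 The greedy allocation

**Lemma 12 (Cost of the greedy allocation).** *On $\mathcal E_1\cap\mathcal E_2$, the allocation of Phase 2 satisfies*
$$\sum_jy_j\Delta_j\le\frac{1+2\varepsilon}{(1-3\varepsilon)^2}\,C_\kappa\le2C_\kappa.$$

*Proof.* We verify (6) for a fixed couple $c$ with a nonempty cell.

*Step 1: comparing two couples of the cell.* Let $i,j\in\mathcal S_c$, with $j$ retained and $\operatorname{rank}(j)\le\operatorname{rank}(i)$. Using (11) and (7), then (9) and $\Delta_j\le\Delta_c+\sigma_j$, and finally (8), we get
$$
\begin{aligned}
v_{ij}&\ge u_i-2r_j+\sigma_j-2\varepsilon\Delta_j\\
&\ge u_j-2r_j-3\varepsilon\Delta_c+(1-2\varepsilon)\sigma_j\\
&\ge(1-3\varepsilon)(\eta_j+\sigma_j).
\end{aligned}
$$
Since $\eta_j\le\Delta_c$,
$$(\eta_j+\sigma_j)^2\ge\eta_j^2\,(1+\sigma_j/\Delta_c)\ge\eta_j^2\,\Delta_j/\Delta_c.$$
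Therefore
$$2v_{ij}^2\ge(1-3\varepsilon)^2\,\frac{\Delta_j\,k_\kappa(c,j)}{\Delta_c}.\tag{12}$$

*Step 2: splitting the increments into blocks.* Number the increments of $y$ by $e=1,2,\dots$. Increment $e$ adds an amount $q_e$ to $y_{j_e}$. It raises $I_{j_e}$ from a value $L_e<1$ to $L_e+\varepsilon^2$. Call it *relevant* if $j_e\in\mathcal S_c$.

Set $e_0=0$ and $L_0=0$. Given $e_{h-1}$, consider the relevant increments after it. If there are any, let $e_h$ be the last one among those of largest rank. These largest ranks strictly decrease, so there are at most $\lceil1/\varepsilon\rceil$ blocks $(e_{h-1},e_h]$. Each relevant increment lies in such a block, and its rank is at most that of $j_{e_h}$.

*Step 3: telescoping.* Put $i=j_{e_h}$. This couple is never discarded, and the algorithm always selects the smallest index. Hence $I_i\ge L_{e_{h-1}}$ at the start of the block. At its end, $I_i=L_{e_h}+\varepsilon^2$. It follows that
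$$\sum_{e_{h-1}<e\le e_h}2q_ev_{ij_e}^2\le L_{e_h}-L_{e_{h-1}}+\varepsilon^2.$$
Apply (12) to the relevant terms and sum over the blocks:
$$\frac{(1-3\varepsilon)^2}{\Delta_c}\sum_jy_j\Delta_j\,k_\kappa(c,j)\le1+\lceil1/\varepsilon\rceil\varepsilon^2\le1+2\varepsilon.$$
Lemma 8 concludes the proof. $\blacksquare$

### D.3 Proof of Theorem 4

**Phase 1.** By Theorem 3, its expected cost is at most $K\varepsilon^{-1}C_\kappa\log M$.

**Phases 2 and 3 on $\mathcal E$.** Each retained couple receives at least one increment, so $y_j\ge\varepsilon^2/(2\Delta_j^2)$. Lemma 12 gives
$$\sum_{j\text{ retained}}\frac1{\Delta_j}\le\frac{4C_\kappa}{\varepsilon^2}.$$
By Lemma 11, the probes cost at most $36\lambda C_\kappa/\varepsilon^4$. Since $\Delta_j\le1/\Delta_j$, Phase 3 costs at most $\Lambda\sum_jy_j\Delta_j+4C_\kappa/\varepsilon^2$.

Now $\Lambda\le(1+\varepsilon)\log(nT)+(1+1/\varepsilon)\lambda$. The function $(1+\varepsilon)(1+2\varepsilon)(1-3\varepsilon)^{-2}$ is convex on $[0,1/15]$, with values $1$ and $17/9$ at the endpoints. It is therefore at most $1+15\varepsilon=\kappa-2$. The two phases together cost at most
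$$C_\kappa\big[(\kappa-2)\log T+K\varepsilon^{-4}\log M\big].$$

**Phases 2 and 3 off $\mathcal E$.** The stopping rule of a probe ensures $2\hat\Delta_j^2\ge4\lambda/M^7$ for every retained couple. A couple is incremented only while $I_j<1$, so $2y_j\hat\Delta_j^2\le2$. By (4), $\Lambda\le2\lambda M$, and hence $N_j\le M^8$.

The two phases thus always use at most $2M^9$ samples, and so at most $2M^{10}$ rounds. By (10), the event $\mathcal E^c$ contributes at most $1$ to their expected cost.

**Phase 4.** Let $\mathcal V$ be the event that $V_i\ge\mu_i$ for all $i$ and that $\mathcal G$ holds for this phase. Since $\mu_j+\omega_{ij}\ge\mu_i$, inequality (5) gives $\mathbb P(V_i<\mu_i)\le1/(nT)$ conditionally on any plan, correct or not. Hence $\mathbb P(\mathcal V^c)\le2/T$, which contributes at most $2$.

On $\mathcal V$, every pulled couple satisfies
$$\min\{U_{i_t}(t),V_{i_t}\}\ge\mu_{i_t}^\star.\tag{13}$$

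On $\mathcal E$, a sub-optimal couple $i$ is not discarded, so $I_i\ge1$ and $Q_i\ge\Lambda/2$. By (11), $\mu_i^\star-\omega_{ij}-\mu_j\ge v_{ij}$ whenever $v_{ij}>0$. Therefore
$$(\mu_i^\star-V_i)\sum_jN_jv_{ij}\ge Q_i-Z_i-\sqrt{Q_i\log(nT)/2}>Q_i-\sqrt{Q_i\Lambda/2}\ge0.$$
By (13), Phase 4 costs nothing on $\mathcal V\cap\mathcal E$.

On $\mathcal V\cap\mathcal E^c$, Lemma 10 with stretch $4$ bounds its cost by $550\,C_4\log(nT)\le550M^3$. By (10), this contributes at most $1$.

Summing these contributions and using $C_\kappa\ge1/2$ proves the theorem. $\blacksquare$

### D.4 Proof of Corollary 5

For (i), choose $\kappa'\in(3,\min\{\kappa,4\}]$ with $\kappa'-2<\rho$. Let $K$ be the constant of Theorem 4, and choose $\gamma>0$ such that
$$\kappa'-2+2\gamma K(\kappa'-3)^{-4}\le\rho.$$
Run PLAN-GS with $\varepsilon=(\kappa'-3)/15$ and $M=\lceil T^\gamma\rceil$. If $p$ is large enough, then $T\ge(n/\Delta_{\min})^p\ge2^p$ implies both (4) and $M\le T^{2\gamma}$. Theorem 4 and $C_{\kappa'}\le C_\kappa$ give the claim.

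For (ii), apply Theorem 1(i) with $T=\lceil80m/(3-\kappa)\rceil^{\max\{\lceil p\rceil,3\}}$. Each user is then served at least $m^2$ times, and $T\ge(n/\Delta_{\min})^p$. The ratio $R/(C_\kappa\log T)$ is at least of order $m/\log m$, which is unbounded. $\blacksquare$

### D.5 Proof of Proposition 6

Lemma 11 and the analysis of Phase 4 are unchanged. By Lemma 8, $C_4\le nC_\kappa$ and $\sum_{\Delta_j>0}1/\Delta_j\le2nC_\kappa$. Phase 1, the probes on $\mathcal E$ and the rounding of the $N_j$ therefore contribute at most $Kn\varepsilon^{-2}C_\kappa\log M$.

Work on $\mathcal E$, and suppose that $\eta=\mu_i^\star-\kappa\omega_{ci}-\mu_c>0$. By (1), $\Delta_c\le\eta+3\omega_{ci}$, so (11) gives
$$v_{ic}\ge\eta+15\varepsilon\omega_{ci}-2\varepsilon\Delta_c\ge(1-2\varepsilon)\eta.$$
A solution of (2), restricted to the sub-optimal couples and divided by $(1-2\varepsilon)^2$, is thus feasible for the empirical program. Since $(1-2\varepsilon)\Delta_j\le\hat\Delta_j\le\Delta_j$, we obtain $\sum_jy_j\Delta_j\le(1-2\varepsilon)^{-3}C_\kappa$. Convexity gives $(1+\varepsilon)(1-2\varepsilon)^{-3}\le1+15\varepsilon=\kappa$, which yields the leading term.

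On any event, comparison with the feasible point $(1/(2\hat\Delta_i^2))_i$ shows that $y_j\le nM^7/(4\lambda)$. Phases 2 and 3 then last at most $2M^{11}$ rounds. By (10), the event $\mathcal E^c$ again contributes at most $1$. $\blacksquare$

## Appendix E. COVER: proof of Theorem 7

Let $a^\star$ be the best arm and $\mu^\star$ its mean. Call $d_c=v-\mu_c$ the *depth* of arm $c$. By (5), with probability at least $1-1/T$, all measurements completed by round $T$ satisfy $d_c-\varepsilon\delta\le\hat d_c\le d_c$. We work on this event. Its complement contributes at most $1\le2C_\kappa$.

**Step 1: an invariant.** We claim that at the start of every pass,
$$a^\star\in A,\qquad\max_{i\in A}\Delta_i\le D,\qquad\delta\le v-\mu^\star\le2D.\tag{14}$$
This holds initially. If a measurement of $c$ removes $i$ from $W$, the Lipschitz condition gives
$$\varepsilon\hat d_c\le d_i\le2\hat d_c+\delta.\tag{15}$$

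If all measurements of a pass return at least $2\delta/\varepsilon$, then (15) with $i=a^\star$ gives $v-\mu^\star\ge2\delta$. Decreasing $v$ by $\delta$ preserves (14).

Otherwise, some arm has depth at most $3\delta/\varepsilon$, so $v-\mu^\star\le3\delta/\varepsilon\le D$. By (15), the measurement that removed $a^\star$ returned at most $3\delta/\varepsilon^2$, so $a^\star$ is kept. Every kept arm has $\Delta_i\le d_i\le7\delta/\varepsilon^2=D/2$. Halving $D$ therefore preserves (14).

It follows that there are at most $2D/\delta=28/\varepsilon^2$ passes at each scale, and that passes occur only at scales $D\ge\Delta_{\min}$. All depths are at least $\delta$, so $\hat d_c\ge(1-\varepsilon)d_c$ and $\bar d_c\ge d_c\ge\Delta_c$. Arms in $A^+$ have gaps at most $2D$.

**Step 2: a fractional cover.** Let $x$ solve (2), and put $B_o=B(o,\Delta_o/\kappa)$. Give $B_o$ weight $2x_o\Delta_o^2$ if $0<\Delta_o\le4D$, and give $B_{a^\star}=\{a^\star\}$ weight $1$. The total weight is
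$$Z_D=1+\sum_{o:\,\Delta_o\le4D}2x_o\Delta_o^2.$$

We have $k_\kappa(o,i)\le2\Delta_o^2\,\mathbf 1\{i\in B_o\}$. Since $\kappa>2$, the relation $i\in B_o$ implies $\Delta_o\le2\Delta_i$ and $\omega_{oi}\le\Delta_i$. Every arm of $A^+$ is therefore covered with total weight at least one. For an arm of $A$, all the covering balls have their centres in $A^+$.

**Step 3: the number of measurements in a pass.** Call a measurement of $c$ a *success* if $(1-\varepsilon)\hat d_c\ge\bar d_c/\kappa$, and a *surprise* otherwise.

By Step 2, some $o\in A^+$ has $|W\cap B_o|\ge|W|/Z_D$. Moreover $B_o\subseteq B(o,\bar d_o/\kappa)$. A success thus removes at least a fraction $1/Z_D$ of $W$, and there are at most $1+Z_D\log n$ successes.

Consider two surprises in the same ball $B_o$, first at $j$ and later at $c$. Depths in this ball lie between $(1-1/\kappa)d_o$ and $(1+1/\kappa)d_o$. Hence
$$\omega_{jc}\le\frac{2d_o}\kappa\le\frac{2d_c}{\kappa-1}\le\sqrt2\,d_c.$$
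Since the measurement of $c$ is a surprise,
$$\frac{d_j}{1-\varepsilon}+\omega_{jc}\ge\bar d_c>\kappa(1-\varepsilon)^2d_c.$$
Together, these inequalities give
$$d_j>\big(\kappa(1-\varepsilon)^3-\sqrt2\big)d_c\ge(\kappa-9\varepsilon-\sqrt2)\,d_c=(1+\varepsilon)d_c.$$

Depths in $B_o$ differ by a factor of at most $3$. The ball therefore contains at most $1+\log3/\log(1+\varepsilon)\le4/\varepsilon$ surprises. Summing with the weights of the fractional cover bounds the number of surprises by $4Z_D/\varepsilon$. A pass thus makes at most $K\varepsilon^{-1}Z_D\log n$ measurements.

**Step 4: summing over scales.** A measurement costs at most $K\log(2T)/(\varepsilon^6D)$. Scale $D$ therefore costs at most $K\varepsilon^{-9}\log(n)\log(2T)\,Z_D/D$. Over the dyadic scales $D\ge\Delta_{\min}$, Lemma 8 gives
$$\sum_D\frac{Z_D}D\le\frac2{\Delta_{\min}}+\sum_{o:\,\Delta_o>0}2x_o\Delta_o^2\cdot\frac8{\Delta_o}\le20\,C_\kappa.$$
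This proves the theorem. $\blacksquare$
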